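# A SHORT PROOF OF THE MEAN AND MEAN-SQUARE PERFORMANCE OF DIFFUSION RLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the performance of the diffusion recursive least-squares (RLS) algorithm, by which the nodes of a network estimate a common vector from local data. Cattivelli, Lopes and Sayed showed that it is asymptotically unbiased and computed its steady-state mean-square deviation. Their model assumes a forgetting factor below one, regressors that are independent in time, equal statistics at all nodes, and the customary replacement of the RLS matrices by their steady-state values. We prove the same result, in the same model, from a single scalar identity. The argument yields both conclusions at once. It does not solve the error recursion, and it propagates no covariance or weighting matrix.

## 1. INTRODUCTION

In diffusion RLS [1], each node refines its estimate with the data of its neighborhood and then averages the result with the estimates of its neighbors. The main result of [1], Lemma 1 there, gives the limiting bias and mean-square deviation (MSD) at every node under the modeling assumptions recalled in Section 4.1.

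Several methods have been used to obtain results of this kind. In [1], the error is expanded as a sum over all past data, and its second moment is evaluated by a trace calculation; the journal version [2] develops the analysis further. In [4, 5], variants of the algorithm are studied by the energy conservation method of [3, 7], which propagates a weighting matrix for the whole network. In [6], the second-moment matrix of the network error is propagated instead. Each of these methods treats the mean by a separate recursion.

We follow one scalar quantity and use two facts about it:

- Going back one step in time leaves it unchanged, provided that its argument, a vector of node weights, is multiplied by a fixed matrix.
- Repeated multiplication by that matrix sends the argument to zero, where the value of the quantity is obvious.

The proof occupies Sections 4.2 and 4.3. The preceding material derives the model from the algorithm, so that no result of [1] is used. It also verifies that the errors have finite moments, which [1] takes for granted.

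## 2. THE ESTIMATION PROBLEM

A network of $N$ nodes seeks a deterministic column vector $w^o$ of length $M$. At time $i\ge 0$, node $k$ observes a row regressor $u_{k,i}$ and the scalar

$$d_k(i)=u_{k,i}w^o+v_k(i). \tag{1}$$

The data may be real or complex, and $*$ denotes conjugate transposition. The noise samples have zero mean and variances $\sigma_{v_k}^2>0$, and they are uncorrelated across nodes and across time. The noise process is independent of the regressor process, a standard condition that [1] uses implicitly when taking expectations. The noise in [1] is also Gaussian, which we do not need.

Cooperation is governed by two $N\times N$ matrices $A$ and $C$ whose columns are probability vectors, that is, non-negative with sum one. The entries $A_{l,k}$ and $C_{l,k}$ vanish unless $l$ lies in the closed neighborhood $\mathcal N_k$ of node $k$. The further condition of [1] that the rows of $C$ sum to one is not needed. We write $c_{l,k}=C_{l,k}/\sigma_{v_l}^2$, and $e_k$ for the $k$th coordinate vector of $\mathbb R^N$.

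## 3. THE DIFFUSION RLS ALGORITHM

Fix a regularization matrix $\Pi>0$ and, as in the analysis of [1], a forgetting factor $0<\lambda<1$. Node $k$ starts from $w_{k,-1}=0$ and $P_{k,-1}=\Pi^{-1}$, and performs two updates at each time $i\geq 0$.

1. *Incremental update.* Set $\psi=w_{k,i-1}$ and $P=\lambda^{-1}P_{k,i-1}$. For each $l\in\mathcal N_k$ in turn, put $(c,u,d)=(c_{l,k},u_{l,i},d_l(i))$ and replace $(\psi,P)$ by
$$\psi'=\psi+g(d-u\psi),\qquad P'=(I-gu)P,\qquad\text{where } g=\frac{cPu^*}{1+c\,uPu^*}. \tag{2}$$
Call the final values $\psi_{k,i}$ and $P_{k,i}$.

2. *Spatial update.* Set
$$w_{k,i}=\sum_{l}A_{l,k}\psi_{l,i}. \tag{3}$$

We need the usual information form of RLS [3], which can be read off from (2). If $P>0$, the definition of $g$ gives $cP'u^*=g$, while $P'P^{-1}=I-gu$. Hence, with $v=d-uw^o$,

$$P'(P^{-1}+c\,u^*u)=I,\qquad \psi'-w^o=P'\left[P^{-1}(\psi-w^o)+c\,u^*v\right].$$

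Thus each step keeps $P$ positive definite, adds $c\,u^*u$ to $P^{-1}$, and adds $c\,u^*v$ to $P^{-1}(\psi-w^o)$. Writing $\tilde w_{k,i}=w_{k,i}-w^o$ and summing over the steps, we obtain

$$P_{k,i}^{-1}=\lambda P_{k,i-1}^{-1}+\sum_l c_{l,k}u_{l,i}^*u_{l,i}, \tag{4}$$

$$\psi_{k,i}-w^o=P_{k,i}\Big[\lambda P_{k,i-1}^{-1}\tilde w_{k,i-1}+\sum_l c_{l,k}u_{l,i}^*v_l(i)\Big]. \tag{5}$$

## 4. ANALYSIS

### 4.1. Data model

We work under the three assumptions of [1], numbered as they are there.

**Assumption 1** *The regressors have zero mean, and the families $\{u_{1,i},\dots,u_{N,i}\}$, $i\geq0$, are independent. Each matrix $R_{u_k}=\mathrm E\,u_{k,i}^*u_{k,i}$ is constant in time and invertible.*

Invertibility is implicit in [1], whose formula contains the inverse. By (4), $\mathrm E P_{k,i}^{-1}$ converges to

$$P_k^{-1}\triangleq\frac1{1-\lambda}\sum_l c_{l,k}R_{u_l}.$$

**Assumption 2** *There is a fixed time $i_0$ such that, for $i>i_0$, the matrices $P_{k,i}$ and $P_{k,i-1}^{-1}$ in (5) are replaced by $P_k$ and $P_k^{-1}$.*

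This is the substitution by which [1] passes from its equation (13) to its equation (14). As in [1], the errors after time $i_0$ are those of the recursion so obtained.

**Assumption 3** *All nodes have the same statistics: $R_{u_k}=R_u$ and $\sigma_{v_k}^2=\sigma_v^2$.*

We then have $P_k=(1-\lambda)\sigma_v^2R_u^{-1}$. Let $\tilde W_i$ and $Z_i$ be the $M\times N$ matrices whose $l$th columns are $\tilde w_{l,i}$ and $(1-\lambda)R_u^{-1}u_{l,i}^*v_l(i)$, respectively. Equations (3) and (5) become

$$\tilde W_i=(\lambda\tilde W_{i-1}+Z_iC)A,\qquad i>i_0. \tag{6}$$

All errors have finite second moments. For $i\le i_0$, substituting (4) into (5) gives

$$\psi_{k,i}-w^o=\tilde w_{k,i-1}+\sum_l h_l\,[v_l(i)-u_{l,i}\tilde w_{k,i-1}],\qquad h_l=c_{l,k}P_{k,i}u_{l,i}^*.$$

The vectors $h_l$ are bounded, because (4) implies $h_lh_l^*\le c_{l,k}P_{k,i}\le c_{l,k}\lambda^{-i-1}\Pi^{-1}$. Also, $u_{l,i}$ is independent of $\tilde w_{k,i-1}$. The claim follows by induction from $\tilde w_{k,-1}=-w^o$ up to time $i_0$, and from (6) afterwards.

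### 4.2. A conserved quantity

Define

$$\kappa=(1-\lambda)^2\sigma_v^2\,\mathrm{Tr}(R_u^{-1}),\qquad S=\sum_{j=0}^\infty\lambda^{2j}(A^*)^{j+1}C^*CA^{j+1}. \tag{7}$$

The series converges because the columns of every power of $A$ are probability vectors. Fix a deterministic vector $a$ of length $M$, and for $x\in\mathbb R^N$ let

$$f_i(x)\triangleq\mathrm E\|a+\tilde W_ix\|^2-\kappa\,x^*Sx.$$

For $i>i_0$, equation (6) gives

$$a+\tilde W_ix=\big[a+\tilde W_{i-1}(\lambda Ax)\big]+\sum_{l=1}^N(CAx)_l\,Z_ie_l.$$

The $N+1$ terms on the right are orthogonal in mean square. Indeed, once the regressors are fixed, the bracket is an affine function of the noise before time $i$, and $Z_ie_l$ is a fixed vector times $v_l(i)$. Moreover,

$$\mathrm E\|Z_ie_l\|^2=(1-\lambda)^2\sigma_v^2\,\mathrm E\,u_{l,i}R_u^{-2}u_{l,i}^*=\kappa.$$

The Pythagorean theorem therefore gives the first of the following identities. Splitting off the term $j=0$ in (7) gives the second:

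$$\begin{aligned}
\mathrm E\|a+\tilde W_ix\|^2&=\mathrm E\|a+\tilde W_{i-1}(\lambda Ax)\|^2+\kappa\|CAx\|^2,\\
\kappa\,x^*Sx&=\kappa\,(\lambda Ax)^*S(\lambda Ax)+\kappa\|CAx\|^2.
\end{aligned} \tag{8}$$

Subtracting, we find

$$\boxed{f_i(x)=f_{i-1}(\lambda Ax),\qquad i>i_0.} \tag{9}$$

### 4.3. Mean and mean-square performance

The function $f_{i_0}$ is a polynomial in $x$, hence continuous, and $(\lambda A)^ne_k\to0$ as $n\to\infty$. By (9),

$$\mathrm E\|a+\tilde w_{k,i}\|^2-\kappa S_{k,k}=f_i(e_k)=f_{i_0}\big((\lambda A)^{i-i_0}e_k\big)\longrightarrow f_{i_0}(0)=\|a\|^2. \tag{10}$$

The choice $a=0$ gives $\mathrm E\|\tilde w_{k,i}\|^2\to\kappa S_{k,k}$. Expanding the square in (10) then leaves $\mathrm{Re}(a^*\mathrm E\tilde w_{k,i})\to0$ for every $a$, so $\mathrm E\tilde w_{k,i}\to0$.

This completes the proof of the main result of [1].

**Lemma 1** *Consider the data model of Section 2 with $0<\lambda<1$. Under Assumptions 1, 2 and 3, the diffusion RLS algorithm (2)–(3) satisfies, at every node $k$, $\lim_{i\to\infty}\mathrm E\,w_{k,i}=w^o$ and*

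$$\boxed{\mathrm{MSD}_k\triangleq\lim_{i\to\infty}\mathrm E\|\tilde w_{k,i}\|^2=(1-\lambda)^2\sigma_v^2\,\mathrm{Tr}(R_u^{-1})\,S_{k,k},} \tag{11}$$

*where $S$ is given by (7).*

Equations (11) and (7) agree with equations (15) and (16) of [1]. The network need not be connected, $A$ need not be symmetric, and the regressors at different nodes may be dependent.

## 5. DISCUSSION

### 5.1. Comparison with earlier proofs

Recursion (6) is the model analyzed in [1], so the proofs should be compared from that point on. The argument of [1] is already elementary, and the gain lies in the steps that are removed.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Mean | Separate matrix recursion and entrywise bound | Linear term of (10) |
| Past data | Explicit solution of the random recursion | Never expanded |
| Noise power | Exchange of diagonal factors, then the trace of a sum over time | Mean square of one vector |
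| Identifying $S$ | Reindexing the sum and passing to the limit | Splitting off one term |
| Initial error | Bounded separately in the two analyses | Continuity at $x=0$ |

The energy conservation analysis of [5] vectorizes an $NM\times NM$ weighting matrix and examines the spectral radius of an $(NM)^2\times(NM)^2$ matrix. The analysis of [6] propagates an $NM\times NM$ second-moment matrix. These tools serve other purposes in those papers, such as partial diffusion and cyclostationary inputs, but Lemma 1 does not require them.

The ingredients of our proof are classical. For $a=0$, the first line of (8) is the weighted variance relation of [3, 7] for the particular weights $xx^*\otimes I_M$. The second line is a discrete Lyapunov equation, and subtracting its solution is a standard device in linear system theory. The offset $a$ exploits the bias–variance decomposition. What we add is their combination in (9). These particular weights are preserved by (6), so only the vector $x$ has to be tracked, and the offset lets the same identity carry the mean.

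### 5.2. Role of the assumptions

Assumption 3 serves only to simplify the answer. Under Assumptions 1 and 2 alone, equations (3) and (5) give, for $i>i_0$,

$$\tilde W_ix=\tilde W_{i-1}(\lambda Ax)+\sum_lG_l(x)u_{l,i}^*v_l(i),\qquad G_l(x)=\sum_m c_{l,m}(Ax)_mP_m.$$

The terms are orthogonal as before, and the sum over $l$ has mean square

$$q(x)=\sum_l\sigma_{v_l}^2\,\mathrm{Tr}\big[G_l(x)R_{u_l}G_l(x)^*\big].$$

In Sections 4.2 and 4.3, replace $\kappa\|CAx\|^2$ by the quadratic form $q(x)$, and $\kappa\,x^*Sx$ by $\sum_{j\ge0}\lambda^{2j}q(A^jx)$. The same lines then prove asymptotic unbiasedness and

$$\mathrm{MSD}_k=\sum_{j\ge0}\lambda^{2j}q(A^je_k).$$

In particular, we recover the mean analysis of [1], which does not use Assumption 3. Unequal statistics have been treated before [2, 5], and we claim no novelty for this formula.

Assumption 2, in contrast, cannot be deleted from Lemma 1. Take $N=M=1$ and i.i.d. symmetric real regressors $u_j$, with $u_j^2$ equal to $1$ or $3$ with equal probability. Without the replacement, (4) and (5) give the limiting MSD

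$$\sigma_v^2\,\mathrm E\,\frac{\sum_{j\ge0}\lambda^{2j}u_j^2}{\big(\sum_{j\ge0}\lambda^ju_j^2\big)^2}.$$

As $\lambda\to0$, this tends to $\sigma_v^2\,\mathrm E\,u_0^{-2}=2\sigma_v^2/3$, whereas (11) tends to $\sigma_v^2/2$. Lemma 1, here as in [1], is thus an exact statement about the model defined by Assumption 2.

## 6. CONCLUSIONS

Under the assumptions of [1], the asymptotic unbiasedness and the steady-state MSD of diffusion RLS both follow from the identity $f_i(x)=f_{i-1}(\lambda Ax)$. The identity is one application of the Pythagorean theorem, and the limit is obtained from the continuity of a polynomial at the origin. The same argument applies when the nodes have unequal statistics.
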